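# Tokenization Bias Is the Price of Compression in Byte-Pair Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Even a perfectly trained tokenized language model continues a prompt differently from the source of its training text (Phan et al., 2024). We ask whether a better vocabulary can remove this bias in the favourable case where the prompt ends at a true token boundary. For maximum prefix encoding it can, at almost no cost in compression. For byte-pair encoding (BPE) it cannot. On every Markov source with positive transitions, a large BPE vocabulary that attains a fraction $1-\delta$ of the optimal compression has average bias at least $1-O(\delta\log^2(1/\delta))$ in total variation. This is tight up to the logarithms. On memoryless sources, the least bias at a small fraction $\eta$ of the optimal compression is $\eta^{\Theta(1/\eta)}$, and zero bias requires a vocabulary doubly exponential in the mean token length. The bias of frequency-trained BPE therefore does not vanish as its vocabulary grows. The obstruction is that BPE tokenizes a circular string in essentially one way.

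## 1 Introduction

A tokenized language model (LM) receives more than the characters of its prompt. It is also told that a token ends where the prompt ends, and this rules out some continuations. Phan et al. (2024) showed that the resulting bias survives unlimited training, under both maximum prefix encoding (MPE) and byte-pair encoding (BPE). They and later authors gave exact corrections at inference time (Phan et al., 2025; Vieira et al., 2024; Hayase et al., 2025).

These works take the tokenizer as given and concentrate on prompts that stop inside a token. Prompts cut at a token boundary of the full text serve as the control condition (Xu et al., 2026). Such prompts can be biased too, because a different continuation might erase the boundary. One might hope that this remaining bias is an accident of the merge list, which a larger or better vocabulary would remove.

We show that it is forced by the merge mechanism, and we determine how it depends on compression. We know of no earlier quantitative lower bound on the bias that holds for all merge lists. Our contributions are:

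- Near the entropy limit, almost every BPE token boundary is erased by almost every fresh continuation. We find the rate up to logarithmic factors.
- At any fixed fraction of the entropy limit, the bias stays bounded away from zero. For memoryless sources we find its order in the exponent.
- On memoryless sources, unbiased tokens of mean length $L$ need a vocabulary of size $\exp(\exp\Theta(L))$ under BPE, against $\exp\Theta(L)$ under MPE.

## 2 Problem Setup

### 2.1 Notations and Setup

**Source.** The alphabet $\mathcal A$ has $q\ge2$ letters. Text comes from a Markov source of order $k\ge1$, started in a fixed context, with all transition probabilities in $[p_{\min},p_{\max}]\subset(0,1)$. Memoryless sources are a special case. There are $m=q^k$ contexts. We write $p(w|s)$ for the probability that the string $w$ follows the context $s$, and $s\cdot w$ for the resulting context. The entropy rate is $h$, and logarithms are natural.

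Changing the context changes the probability of any event about the future by a factor of at most $\kappa=p_{\min}^{-k}$. Positive constants $c,C$ depend only on the source and may change between occurrences.

**Tokenization.** A BPE tokenizer is an ordered list of merges $(a,b)$, each creating a new token from two earlier ones. Encoding makes one left-to-right pass per merge, as in Algorithm 3 of Phan et al. (2024), without pre-tokenization. This also defines the encoding of an infinite string. A token list $\vec t$ is *valid* if $\mathrm{encode}(\mathrm{decode}(\vec t))=\vec t$. We identify tokens with their strings, which Lemma B.1 justifies.

**Tokenized LMs.** The LM is optimal, meaning that its law is that of the encoding $T_1,T_2,\dots$ of the source text.

### 2.2 Bias on Token-Aligned Prompts

**Definition 2.1** (Survival Probability). For a nonempty prompt $x$, let $X^+$ be a continuation drawn from the source given $x$. Then $\beta(x)$ is the probability that $\mathrm{encode}(xX^+)$ has a token boundary directly after $x$.

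**Proposition 2.2.** *If $\beta(x)>0$, the text that the LM generates from $\mathrm{encode}(x)$ is at total variation distance exactly $1-\beta(x)$ from $X^+$. Under BPE, the same distance separates the LM's next token from the first token of $\mathrm{encode}(X^+)$.*

*Proof.* See Appendix B. ∎

**Definition 2.3** (Aligned Bias and Efficiency). The *aligned prompts* are $x^{(i)}=\mathrm{decode}(T_1^i)$. The *aligned bias* and the *mean token length* are
$$\varepsilon=\lim_{n\to\infty}\frac1n\sum_{i\le n}\bigl(1-\beta(x^{(i)})\bigr),\qquad L=\lim_{n\to\infty}\frac{|x^{(n)}|}{n}.$$
For $V\ge q$ and $0<\eta\le1$, a tokenizer is *$(V,\eta)$-efficient* if it has at most $V$ tokens and $hL\ge\eta\log V$. We write $\varepsilon^*(V,\eta)$ for the least aligned bias of a $(V,\eta)$-efficient BPE tokenizer, and set it to $1$ if there is none.

For BPE both limits are almost surely constant, and $hL\le\log V$ (Lemma B.2). Thus $\eta=1$ is the entropy limit.

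**Example.** Take independent uniform letters $A,B$ and the single merge $(A,A)$. One token in five is $A$, and the boundary after it survives with probability $1/2$. Hence $\varepsilon=1/10$. Now append the merge $(A,B)$. The text is then parsed by the prefix code $\{AA,AB,B\}$, and $\varepsilon=0$. So a further merge can remove bias while improving compression.

**Remark 1.** Averaging over all cut positions leaves nothing to optimize. The expectation of $\beta(X_1^n)$ is the probability of a boundary at $n$, so the average of $1-\beta$ over all positions is $1-1/L$.

For MPE, the classical dictionaries of Tunstall (1967) already remove the aligned bias.

**Proposition 2.4.** *For large $V$ there is an MPE vocabulary of at most $V$ tokens with $\varepsilon=0$ and $hL\ge\log V-C$, where $L$ is read as a lower limit.*

*Proof.* Fix a context $s$ and put $\tau=2/(p_{\min}V)$. The prefix-minimal strings with $p(w|s)\le\tau$ form a complete prefix code. Each has probability above $p_{\min}\tau$, so there are at most $V/2$ of them. Add the letters. On infinite text MPE outputs only codewords, so every aligned prompt has $\beta=1$. In any context, each codeword carries at least $-\log(\kappa\tau)$ nats. ∎

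## 3 The Trade-off Between Bias and Compression

### 3.1 Cycles of Tokens

A *cycle* is a token list $\gamma=(t_1,\dots,t_n)$, $n\ge1$, in which every pair $(t_i,t_{i+1})$ is valid, with indices taken modulo $n$. Let $w$ be its string. Put $p^\circ(w)=p(w|s)$, where $s$ consists of the last $k$ letters of $w^k$. This is the weight of $w$ read around a circle. Define
$$N(\gamma)=|w|,\qquad \iota(\gamma)=-\log p^\circ(w),\qquad \mu(\gamma)=p^\circ(w)/n .$$

**Proposition 3.1** (Few Cycles). *There is $\theta<1$, depending only on the source, such that every merge list satisfies*
$$\mu\{\gamma:N(\gamma)=N\}\le\frac{1+C\theta^N}{N}\quad(N\ge1),\tag{1}$$
$$\mu\{\gamma:\iota(\gamma)\in[x,x+1]\}\le C/x\quad(x>0).\tag{2}$$

*Proof.* See Appendix B. ∎

The code of all $N$-letter blocks violates (1) by a factor of about $N$. Our lower bounds make this conflict robust. Small bias means that many token pairs are valid, which creates many short cycles. Good compression confines these cycles to a narrow range, and Proposition 3.1 leaves too little room for them there.

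### 3.2 Near the Entropy Limit

**Theorem 3.2.**

1. *Suppose $d=1-\eta+1/\log V\le1$. For every $(V,\eta)$-efficient merge list and every $b\in(0,1]$, the fraction of aligned prompts with $\beta\ge b$ is at most $Cd\log(e/d)/b$. Consequently*
$$\varepsilon^*(V,\eta)\ge1-Cd\log^2(e/d).$$
2. *For each fixed $\eta<1$ and all large $V$, we have $\varepsilon^*(V,\eta)\le1-c(1-\eta)$.*

*Proof.* See Appendices C and D. ∎

So as $V\to\infty$ and $\eta\to1$, the best MPE vocabulary has aligned bias $0$, while the aligned bias of every BPE vocabulary tends to $1$.

### 3.3 Far from the Entropy Limit

**Theorem 3.3.**

1. *For every $\eta>0$, we have $\liminf_{V\to\infty}\varepsilon^*(V,\eta)>0$.*
2. *For a memoryless source and all $V,\eta$, we have $\varepsilon^*(V,\eta)\ge(\eta/2)^{C/\eta}-1/V$.*
3. *For all $V$ and all $\eta\le c$, we have $\varepsilon^*(V,\eta)\le\eta^{c/\eta}$.*

*Proof.* See Appendices E and F. ∎

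**Corollary 3.4.** *On a memoryless source, the smallest BPE vocabulary with $\varepsilon=0$ and mean token length at least $L$ has size $\exp(\exp\Theta(L))$ as $L\to\infty$.*

*Proof.* Appendix F.1 gives the construction. For the lower bound, take a list with $\varepsilon=0$, size $V$ and mean length $L$. Apply part 2 with $\eta=hL/\log V\ge h/\log V$. It gives $\log V\le(C/\eta)\log(2/\eta)$, and hence $L\le C\log(2\log V/h)$. ∎

## 4 Frequency-Trained Vocabularies

On unlimited data, standard BPE training appends at each step a merge whose pair has the largest long-run frequency.

**Corollary 4.1.** *The aligned bias of frequency-trained BPE has a positive lower limit as the number of merges grows.*

*Proof.* Let $L_i$ be the mean token length after $i$ merges. At least half of all adjacent pairs have total length at most $4L_i$, and there are at most $e^{CL_i}$ such pairs. So some pair has frequency at least $e^{-CL_i}$. Its pass merges at least half of its occurrences, which gives $L_{i+1}\ge L_i+e^{-CL_i}/2$. Hence $e^{CL_i}$ grows at least linearly and $L_i\ge c\log i$. Now apply Theorem 3.3(1). ∎

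## 5 Conclusion

On aligned prompts, vocabulary design can remove the bias of MPE at almost no cost. Under BPE it can only trade bias against compression, so inference-time correction remains necessary for exact sampling at any fixed efficiency.

Our lower bounds concern the next token, or equivalently the whole continuation, and do not bound the error in the first character alone. The constants depend on the source, and we make no numerical claim about natural text. Three questions remain open: the logarithmic factors in Theorem 3.2, the rate in Theorem 3.3(2) for sources with memory, and whether the bias of frequency-trained BPE tends to $1$.

## A Related Work

**Tokenization Bias.** The closest work is Phan et al. (2024), from which we take invalid encodings and the Markov setting. Proposition 2.2 restates their mechanism as a distance. Xu et al. (2026) measure the distortion in deployed models. Berglund and van der Merwe (2023) bound how far ahead a fixed merge list must look, whereas we bound from below how often looking ahead matters. Du and Chen (2026) study the compression lost to prescribed pre-tokenization boundaries.

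**Tokenized Markov Sources.** Grassberger (2002) and Benedetto et al. (2006) showed that pair substitution preserves the Markov property, and Lemma B.2 is a version of that fact. Avalos and Can (2026) study token frequencies during BPE training, and Rajaraman et al. (2024) study unigram models over tokens.

**Related Techniques.** Bounds by necklace counting go back to Golomb et al. (1958) and to Schützenberger's work on circular codes (Berstel et al., 2010, Chapter 7). Proposition 3.1 carries them to BPE, where only some concatenations are valid. The eigenvalue inequality in Appendix C is a standard device of the power-sum method (Montgomery, 1994). The code operation in Appendix F is the T-augmentation of Titchener (1984), whose link to necklaces appears in Gulliver et al. (2008).

## B Supporting Results on Byte-Pair Encoding

The first two parts of the next lemma are known (Berglund and van der Merwe, 2023; Vieira et al., 2025; Hayase et al., 2025, who credit van Antwerpen and Neubeck). We include proofs that cover infinite strings.

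**Lemma B.1.**

1. *If $\mathrm{encode}(xy)$ has a boundary between $x$ and $y$, then after every pass the list for $xy$ is the list for $x$ followed by the list for $y$.*
2. *A list of at least two tokens is valid if and only if all its consecutive pairs are valid.*
3. *Deleting the merges that are never applied changes no encoding and leaves tokens with distinct strings.*

*Proof.* (1) No pass merges across the boundary, so each pass acts separately on the two sides.

(2) Necessity follows from (1). Suppose all pairs are valid, and consider the first merge that crosses a junction, say between $t_i$ and $t_{i+1}$. Until then the string $t_it_{i+1}$ has evolved as it would alone. The same merge therefore occurs when it is encoded alone, a contradiction. So no junction is crossed, and each token is encoded as itself.

(3) If $t$ is ever created, then by (1) its string alone becomes the single token $t$ at that pass, and stays so. Two such tokens cannot share a string. ∎

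**Proof of Proposition 2.2.** A boundary after $x$ occurs exactly when the encoding begins with $\mathrm{encode}(x)$. For BPE this is Lemma B.1(1), and for MPE it is Proposition B.1 of Phan et al. (2024). The LM therefore samples $X^+$ conditioned on an event of probability $\beta(x)$, which gives the distance $1-\beta(x)$. Under BPE, by Lemma B.1(2), the event says that the last token of $\mathrm{encode}(x)$ and the first token of $\mathrm{encode}(X^+)$ form a valid pair. So it is determined by that first token. ∎

Let $\rho_s$ be the law of the first token of a text generated from context $s$. We have just shown that $\beta(x)$ depends only on the last token $t$ and the final context $s$:
$$\beta(t,s)=\rho_s\{t':(t,t')\text{ is valid}\}.$$
Let $Y_i=(T_i,S_i)$, where $S_i$ is the context after $x^{(i)}$.

**Lemma B.2.** *The sequence $Y_i$ is a Markov chain. From $y=(t,s)$ it moves to $y'=(t',s\cdot t')$, where $(t,t')$ is valid, with probability*
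$$Q(y,y')=\frac{\rho_s(t')}{\beta(y)}=p(t'|s)\frac{\beta(y')}{\beta(y)}.\tag{3}$$
*It almost surely enters one fixed recurrent class $\mathcal Y$. Under the stationary law $\pi$ of this class,*
$$\varepsilon=\mathbb E_\pi[1-\beta],\qquad L=\mathbb E_\pi|T|,\qquad \mathbb E_\pi[-\log Q(Y_0,Y_1)]=hL\le\log V .$$

*Proof.* A valid list $t_1^i$ begins the encoding with probability equal to the probability of its string times $\beta(t_i,s_i)$. Taking ratios gives (3).

Consider two texts that differ in finitely many positions and are not eventually periodic. Their encodings eventually agree, by induction over the passes. Indeed, a pass $(a,b)$ with $a\ne b$ is local, and a pass $(a,a)$ treats both lists alike after any common token other than $a$. So entering a given recurrent class is, up to a null set, a tail event of the source. It has probability $0$ or $1$.

The formulas now follow from the ergodic theorem. For the last one, the factors $\beta$ in (3) telescope, and each state has at most $V$ successors. ∎

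**Proof of Proposition 3.1.** Write $w\in\mathcal A^N$ on a circle with labelled positions. A *tiling* cuts this circle into tokens whose cyclically consecutive pairs are valid. Let $r(w)$ be the number of rotations that fix $w$. We claim that $w$ has at most $r(w)$ tilings.

Unroll a tiling from one of its boundaries. By Lemma B.1 the resulting infinite list is valid, and its state after each pass repeats every $N$ letters. Each pass thus acts on the circle, in one of three ways:

- A pass $(a,b)$ with $a\ne b$ merges every occurrence of the pair.
- A pass $(a,a)$ pairs each maximal run of $a$ from its left end, if some other token is present.
- If the circle consists only of $a$, the pass $(a,a)$ pairs all its tokens. The two possible outcomes differ by a rotation that fixes the previous state.

These rules commute with rotations. By induction, any two tilings of $w$ differ by a rotation that fixes $w$. This proves the claim.

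A cycle with a marked letter in its first token is the same thing as a labelled circle with a tiling. The mean of $|t_1|$ over the $n$ shifts of a cycle is $N/n$. Hence, for any set $\mathcal W$ of strings closed under rotation,
$$\mu\{\gamma:\text{the string of }\gamma\text{ lies in }\mathcal W\}\le\sum_{w\in\mathcal W}\frac{r(w)p^\circ(w)}{|w|}.\tag{4}$$

The sum of $p^\circ$ over $\mathcal A^N$ is the trace of the $N$-th power of the context transition matrix. It is at most $m$, and it tends to $1$ geometrically because the matrix is primitive. A string with $r(w)=r\ge2$ has the form $v^r$, and $p^\circ(v^r)\le p^\circ(v)p_{\max}^{N/2}$. Such strings contribute at most $mN^2p_{\max}^{N/2}$ to $\sum_{|w|=N} r(w)p^\circ(w)$. This proves (1).

For (2), every relevant string has $|w|\ge cx$. Strings with $r(w)\ge2$ contribute at most $C$ to $\sum r(w)p^\circ(w)$ over all lengths. The others contribute at most the sum over $s$ of the expected number of prefixes $w$ of a text from $s$ with $-\log p(w|s)\in[x,x+1]$. This is at most $C$, since each letter adds at least $-\log p_{\max}$. Now apply (4). ∎

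## C Proof of Theorem 3.2(1)

Put $\ell=\log V$, and give each transition the cost
$$\chi(y,y')=\frac{|-\log Q(y,y')-\ell|}{\ell}.$$
Since $z\log(1/(Vz))\le1/(eV)$ for all $z>0$, the positive part of $-\log Q-\ell$ has mean at most $1/e$. Lemma B.2 then gives
$$\mathbb E_\pi\chi\le(\ell-hL+2/e)/\ell\le d.$$

Let $G=\{y\in\mathcal Y:\beta(y)\ge b\}$ and $\phi=\pi(G)$, and assume $\phi>0$. Set
$$J=60m/b,\qquad\Lambda=J/\phi,\qquad\alpha=d\Lambda .$$
If $\alpha\ge1$, then $b\phi\le60md$, as required. So assume $\alpha<1$, and damp the chain:
$$\widetilde Q(y,y')=Q(y,y')\exp\Bigl(-\frac{\chi(y,y')}{\alpha}-\frac1\Lambda-\frac{\mathbf 1_G(y')}{J}\Bigr).$$
For $y,y'\in G$, let $K(y,y')$ be the total $\widetilde Q$-weight of the paths from $y$ that first return to $G$ at $y'$. Define the stochastic matrix $Q_G\ge K$ in the same way from $Q$. We estimate $\sum_{j\ge2}\operatorname{tr}K^j$ from both sides.

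**Step 1: few large eigenvalues.** By (3), every row of $Q$ indexed by $G$ is at most $1/b$ times one fixed measure on $\mathcal Y$. This measure is obtained by summing $\rho_s$ over $s$, so its mass is at most $m$. Run the chain from it until the chain is in $G$, and call the resulting measure $\xi$. Then $Q_G(y,y')\le\xi(y')/b$, and $\xi>0$ on $G$ by irreducibility. In particular,
$$\operatorname{tr}Q_G^j\le m/b\qquad(j\ge1).\tag{5}$$
Let $\lambda_i$ be the eigenvalues of $K$. Schur's inequality bounds $\sum|\lambda_i|^2$ by the squared Frobenius norm of any matrix similar to $K$. Hence
$$\sum_i|\lambda_i|^2\le\sum_{y,y'}\frac{\xi(y)K(y,y')^2}{\xi(y')}\le\frac1b\sum_{y,y'}\xi(y)K(y,y')\le\frac mb.\tag{6}$$

**Step 2: many closed walks.** The law $\pi_G=\pi(\cdot\,|\,G)$ is stationary for $Q_G$. By Kac's formula, the mean damping exponent of an excursion started from $\pi_G$ is
$$\frac1\phi\Bigl(\frac{\mathbb E_\pi\chi}{\alpha}+\frac1\Lambda+\frac\phi J\Bigr)\le\frac3J .$$
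Jensen's inequality gives $\pi_GK^j\mathbf 1\ge e^{-3j/J}$. So the Perron eigenvalue satisfies $e^{-3/J}\le\lambda_1\le e^{-1/J}$, and $\lambda_1^2/(1-\lambda_1)\ge J/3-2$.

For $|\lambda|<1$ we have $\operatorname{Re}\frac{\lambda^2}{1-\lambda}\ge-6|\lambda|^2$. This is immediate when $|\lambda|\le1/2$. Otherwise use $\frac{\lambda^2}{1-\lambda}=\frac1{1-\lambda}-1-\lambda$ and $\operatorname{Re}\frac1{1-\lambda}\ge\frac12$. With (6),
$$\sum_{j\ge2}\operatorname{tr}K^j=\sum_i\frac{\lambda_i^2}{1-\lambda_i}\ge\frac J3-2-\frac{6m}b.\tag{7}$$

**Step 3: little room for them.** The left side of (7) is at most the $\widetilde Q$-weight of all closed walks that start in $G$. The tokens of a closed walk form a cycle $\gamma$, which determines its contexts. By (3), its $Q$-weight is $e^{-\iota(\gamma)}$.

If $\iota(\gamma)<\ell/2$, every step has cost above $1/2$. By (5) and $\alpha<1$, these walks contribute at most $\sum_{j\ge1}e^{-j/2}m/b\le2m/b$.

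Consider any other closed walk, with $n$ steps and $j$ visits to $G$. A fraction $j/n$ of its shifts start in $G$, and its total cost is at least $|\iota-n\ell|/\ell$. Since $je^{-j/J}\le J$, these walks contribute at most
$$J\sum_{n\ge1}e^{-n/\Lambda}\sum_{\gamma:\ \iota(\gamma)\ge\ell/2}\mu(\gamma)\,e^{-|\iota(\gamma)-n\ell|/(\alpha\ell)} .$$
We have $\ell\ge1$ and $\alpha\ell\ge d\ell\ge1$. So (2), applied on unit intervals, bounds the inner sum by
$$C\int_{\ell/2}^\infty e^{-|x-n\ell|/(\alpha\ell)}\frac{dx}x\le\frac{C\alpha}n .$$
The last step uses $n\ell/x\le1+2|x-n\ell|/\ell$ for $x\ge\ell/2$. Summing over $n$ gives at most $CJ\alpha\log(1+\Lambda)$.

**Conclusion.** Since $2+8m/b\le J/6$, comparison with (7) yields $1\le Cd\Lambda\log(1+\Lambda)$. As $\Lambda<1/d$,
$$b\phi=60m/\Lambda\le Cd\log(e/d).$$
Finally,
$$1-\varepsilon=\int_0^1\pi(\beta\ge b)\,db\le\int_0^1\min\Bigl\{1,\frac{Cd\log(e/d)}b\Bigr\}db\le Cd\log^2(e/d).\qquad∎$$

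## D Proof of Theorem 3.2(2)

We choose a rare string whose right end is always a boundary, and grow nearly full tokens leftwards from it. Throughout, $\eta$ is fixed and $V\to\infty$.

**Budget.** Let $W$ be the set of strings with $p(w|s)\ge e^{-\ell}$ for some $s$, where now $\ell=\log(p_{\min}V/m)$. This set is closed under taking substrings. For each $s$, these strings are the internal nodes of a complete tree whose leaves have probability at least $p_{\min}e^{-\ell}$. Hence $|W|\le V$. We only list merges whose result lies in $W$. By Lemma B.1(3), at most $V$ tokens remain once the unused merges are deleted.

**Absorption.** Take two disjoint classes of tokens, called heads and neighbours. List the permitted merges $(f,g)$, with $f$ a neighbour and $g$ a head, in order of increasing $|g|$, and count each result as a new head. All copies of $g$ exist before these merges use $g$. So every head absorbs successive left neighbours for as long as it is permitted to.

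**Atoms.** Fix distinct letters $a,b$. Cut the text after each occurrence of $a^kb$, and call the pieces *atoms*. Occurrences cannot overlap, and each leaves the same context $s_*$. The atoms after the first are therefore i.i.d. The information $I(w)=-\log p(w|s_*)$ is additive over atoms. The length and the information of an atom have exponential tails. Let $H$ be the mean information of an atom.

Among the atoms $b^ia^jb$ with $i,j\ge k$, at least $c\log^2\ell$ have probability in $[\ell^{-0.8},\ell^{-0.6}]$. Give $K=\lceil\log^{3/2}\ell\rceil$ of them the colours $1,\dots,K$. Give colour $0$ to one atom $a^jb$, the *root*, whose probability $r$ satisfies
$$\Gamma:=\frac H{r\ell}\in\Bigl[\frac2{1-\eta},\frac C{1-\eta}\Bigr].$$
This is possible because these probabilities decay geometrically in $j$.

**Merge list.** Begin with $(a,b),(a,ab),\dots,(a,a^{k-1}b)$. Then let tokens that end in $a^kb$ absorb tokens that do not. Every atom in $W$ is now a single token. Tokens that end in $a^kb$ and have no colour yet receive colour $\infty$. From now on, a merged token inherits the colour of its right part. For $i=0,\dots,K-1$, perform two absorptions:

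- **Grow($i$).** Tokens of colour $i$ absorb neighbours of colour greater than $i$, except that a token with $I\ge\ell-\ell^{0.9}$ does not absorb colour $i+1$.
- **Hide($i$).** Tokens of colour greater than $i+1$ absorb neighbours of colour $i+1$.

No merge crosses the right end of a root, whatever follows it. These boundaries have $\beta=1$, and they cut the text into i.i.d. *segments*, apart from the first. A segment has mean information $\Gamma\ell$.

**Good segments.** Call a segment *good* if:

1. its information is less than $K\ell/2$;
2. each of its atoms has information at most $\log^2\ell$;
3. no ten consecutive atoms have colours in $\{1,\dots,K\}$;
4. every stretch of atoms with information at least $\ell^{0.9}/2$ contains all the colours $1,\dots,K$.

A segment is good with probability $1-O(\ell^{-4})$. To see this, put $n_0=\lceil\ell\log^{1.2}\ell\rceil$. The probability that it has more than $n_0$ atoms decays faster than any power of $\ell$. By the exponential tails, so does the probability that $n_0$ atoms violate condition 1 or 2. They violate condition 3 with probability at most $n_0(K\ell^{-0.6})^{10}$. They satisfy condition 2 and violate condition 4 with probability at most $n_0K\exp(-\ell^{0.1}/(2\log^2\ell))$.

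**Encoding a good segment.** Before Grow($i$), an unfinished good segment consists, from left to right, of:

- a possibly empty remainder of tokens with colours greater than $i$;
- one or more tokens of colour $i$;
- finished tokens of smaller colours.

Moreover, in each token of colour at least $i$, all atoms but the last have colours in $\{1,\dots,i\}$. By condition 3, such a token has at most ten atoms.

This holds for $i=0$. In Grow($i$), only the leftmost token of colour $i$ can grow. It either exhausts the remainder, which finishes the segment, or stops with $I\ge\ell-\ell^{0.9}$ next to a token of colour $i+1$. Every atom of colour $i+1$ in the remainder ends a token. So by condition 4, the information of the growing token never exceeds
$$\ell-\ell^{0.9}+10\log^2\ell+\ell^{0.9}/2\le\ell,$$
and the restriction to $W$ does not interfere. Hide($i$) then absorbs all tokens of colour $i+1$ except the run at the right end of the remainder. This restores the description for $i+1$. By condition 1, the segment is finished within $K$ rounds.

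Let $Z$ count the adjacent pairs of atoms that both have colours in $\{1,\dots,K\}$. In round $i$, every token of colour $i$ other than the leftmost begins in the middle of such a pair. A good segment with information $I$ therefore ends with at most $1+I/(\ell-\ell^{0.9})+Z$ tokens.

**Conclusion.** We have $\mathbb EZ\le(K\ell^{-0.6})^2/r=o(1)$. The length of a segment has second moment $O(\ell^2)$, so by Cauchy–Schwarz bad segments contribute $o(1)$ tokens in expectation. The mean number of tokens per segment is thus at most $1+\Gamma+o(1)$. It follows that
$$hL\ge\frac{\Gamma\ell}{1+\Gamma+o(1)},\qquad1-\varepsilon\ge\frac1{1+\Gamma+o(1)} .$$
Since $\Gamma/(1+\Gamma)\ge(1+\eta)/2$ and $\ell=\log V-O(1)$, the list is $(V,\eta)$-efficient for large $V$, and $1-\varepsilon\ge c(1-\eta)$. ∎

## E Proof of Theorem 3.3(1) and (2)

### E.1 The Free Chain

Take $D=\lceil C_1\log V\rceil$. Choose $C_1$ so that $Vnp_{\max}^n\le1/(4V)$ for all $n>D$, and so that the terms $C\theta^N$ in (1) sum to at most $1/V$ over $N>D$. For a $(V,\eta)$-efficient list, $D/L\le C/\eta$. If $\varepsilon>L/(4D)$, then $\varepsilon\ge c\eta$, which suffices for both claims. So assume $\varepsilon\le L/(4D)$.

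The *free chain* ignores validity. In context $s$ it draws $t\sim\rho_s$ and moves to $s\cdot t$. Call $\|t\|=\min(|t|,D)$ the capped length, and put
$$F(z)_{s,s'}=\sum_{t:\ s\cdot t=s'}\rho_s(t)z^{\|t\|},\qquad g_N=N\sum_{j\ge1}\frac{[z^N]\operatorname{tr}F(z)^j}{j},\qquad\delta=\varepsilon+\frac1V .$$

**Lemma E.1.** *Under every $\rho_s$, the mean capped length is at least $cL$. For every $M\ge1$,*
$$\sum_{D<N\le MD}(g_N-1)^+\le CM^2\delta D^2/L.$$

*Proof.* The frequency of a token per character is $\pi(T=t)/L\le p_{\max}^{|t|}$. So tokens longer than $D$ contribute at most $L/4$ to $\mathbb E_\pi|T|$. Given $Y_0$, the law of $T_1$ is within total variation $1-\beta(Y_0)$ of $\rho_{S_0}$. Therefore
$$3L/4\le\max_s\mathbb E_{\rho_s}\|t\|+\varepsilon D,$$
and each of these means is at least $L/(2\kappa)$.

Fix $s$, and let $\psi(t)=\rho_s\{t':(t,t')\text{ is invalid}\}$. The same comparison gives
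$$\kappa\varepsilon\ge\mathbb E_\pi\psi(T_1)\ge\kappa^{-1}\mathbb E_{\rho_s}\psi-\varepsilon .$$
So from any context, the first two free tokens form an invalid pair with probability at most $C\varepsilon$. Also $\rho_s(|t|>D)\le1/V$.

The coefficient $[z^N]\operatorname{tr}F^j$ is the weight of the free paths $t_1,\dots,t_j$ that have total capped length $N$ and return to their initial context. For $N>D$ we have $j\ge2$. Call an index $i$ a *defect* if $|t_i|>D$ or if the cyclic pair $(t_i,t_{i+1})$ is invalid. Paths without defects are cycles, and $\rho_s(t)\le p(t|s)$. By (1), they contribute at most $1+C\theta^N$ to $g_N$.

By cyclic symmetry, $1/j$ times the weight of the paths with a defect is at most the weight of those with a defect at index $1$. Drop the return condition, and sum over $j$ and over $N\le MD$. For each initial context, the result is at most $C\delta$ times the largest expected number of free steps needed to exceed capped length $MD$. By optional stopping, that expectation is at most $(M+1)D/(cL)$. Multiplying by $N\le MD$ completes the proof. ∎

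### E.2 Markov Sources

Suppose that $V\to\infty$ and $\varepsilon\to0$ along a sequence of $(V,\eta)$-efficient lists. Divide capped lengths by $D$, so that $F$ becomes a matrix of measures on $[0,1]$. Pass to a subsequence with weak limit $\mathsf F$. Each row of $\mathsf F$ sums to a probability measure, which has positive mean by Lemma E.1.

Put $g(dx)=x\sum_{j\ge1}\operatorname{tr}\mathsf F^{*j}(dx)/j$. Apply Lemma E.1 and Fatou's lemma to nonnegative continuous test functions with compact support in $(1,\infty)$. This gives $g(dx)\le dx$ on $(1,\infty)$.

Let $\widehat{\mathsf F}$ be the Laplace transform of $\mathsf F$, and define
$$f(\sigma)=\det\bigl(\mathrm{Id}-\widehat{\mathsf F}(\sigma)\bigr)/\sigma .$$
Since $\widehat{\mathsf F}(0)$ is stochastic, $f$ is entire of exponential type. For $\operatorname{Re}\sigma>0$, the absolute row sums of $\widehat{\mathsf F}(\sigma)$ are below $1$. Expanding the logarithm of the determinant gives
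$$-\frac{f'(\sigma)}{f(\sigma)}=\int_0^\infty e^{-\sigma x}\bigl(dx-g(dx)\bigr).$$
The right side is an entire function plus the Laplace transform of a positive measure on $(1,\infty)$.

Landau's theorem says that a finite abscissa of convergence $\sigma_0$ of such a transform is a singular point (Widder, 1941, Chapter II). Here $\sigma_0$ would be a zero of $f$, so $-f'/f\to-\infty$ as $\sigma\downarrow\sigma_0$. But the right side is bounded below there. Hence the transform converges everywhere, and $f$ has no zeros.

By Hadamard's theorem, $f(\sigma)=a_0e^{a_1\sigma}$, and $a_1$ is real because $f$ is real on the real axis. Then $\sigma f(\sigma)$ is unbounded on the imaginary axis, where the determinant has modulus at most $2^m$. This contradiction proves part 1. ∎

### E.3 Memoryless Sources

Now $\rho_s$ does not depend on $s$, and we may treat $F$ as the scalar generating function of $\|t\|$. Let $L'=F'(1)\ge cL$. If $L'<2$, then $\eta\le C/\log V$, and the claimed bound is nonpositive once its constant is large. So assume $L'\ge2$. Choose $u=C/\eta$ with $u\ge\max(1,D/L,D/L')$.

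**An approximate differential equation.** The polynomial $U(z)=(1-F(z))/(1-z)$ has degree below $D$. Its coefficients are $U_n=\rho(\|t\|>n)\ge0$, and $U(1)=L'$. With $\nu_N=1-g_N$, we have $zU'=U\sum_{N\ge1}\nu_Nz^N$. Put
$$B=\sum_{N\le2D}\nu_Nz^N,\qquad E=UB-zU' .$$
The coefficients of $E$ vanish unless $2D<N<3D$, and in that range
$$E_N=\sum_{D<y\le2D}\nu_yU_{N-y}=-\sum_{2D<y\le N}\nu_yU_{N-y}.$$
Since $\nu_y\ge-(g_y-1)^+$, the first expression bounds $E_N$ from below and the second bounds it from above. Lemma E.1 gives $\sum_N|E_N|\le CL'\delta D^2/L$.

Substitute $z=e^{-\sigma/L'}$, and set $f(\sigma)=U(z)/L'$ and $a(\sigma)=B(z)/L'$. These entire functions satisfy
$$f(0)=1,\qquad|f(\sigma)|\le e^{u|\sigma|},\qquad|f'+af|\le C\delta u^2e^{3u|\sigma|}.\tag{8}$$

**A zero near the origin.** Let $R=200\log_2(64u)$. We claim that $f$ vanishes somewhere in $|\sigma|<R/2$. Put $\varphi=f'/f$. First,
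$$|\varphi(0)|=\frac{\mathbb E[\|t\|(\|t\|-1)]}{2L'^2}\ge\frac14 .$$
Next, for $\operatorname{Re}\sigma>0$,
$$|\varphi(\sigma)|\le\frac1{L'}\Bigl(\frac{|z|}{1-|z|}+\frac{|z|F'(|z|)}{1-F(|z|)}\Bigr)\le\frac2{\operatorname{Re}\sigma},$$
because $n|z|^n\le(1-|z|^n)L'/\operatorname{Re}\sigma$ for every $n\ge1$.

Suppose the claim is false. The Borel–Carathéodory inequality for $\log f$ then gives $|\varphi|\le8u$ on $|\sigma|\le R/4$. Consider the half-disc $\{|\sigma-16|<R/8,\ \operatorname{Re}\sigma<16\}$. We have $|\varphi|\le1/8$ on its diameter and $|\varphi|\le8u$ on its arc. Seen from $0$, the arc has harmonic measure $(4/\pi)\arctan(128/R)\le164/R$. Since $\log|\varphi|$ is subharmonic,
$$|\varphi(0)|\le\tfrac18(64u)^{164/R}<\tfrac14 .$$
This contradiction proves the claim.

**The zero forces bias.** We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11) in the following form. If $f$ is entire and $f(0)=1$, then
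$$\log|f(\sigma)|\ge-7\log\max_{|\zeta|=2eR}|f(\zeta)|$$
for $|\sigma|\le R$, outside discs whose radii sum to at most $R/8$.

By (8), $|f|\ge e^{-40uR}$ on some circle about $0$ with radius in $[R/2,R]$. This circle encloses a zero of $f$, and $a$ is entire. The argument principle gives
$$1\le\Bigl|\frac1{2\pi i}\oint\frac{f'+af}{f}\,d\sigma\Bigr|\le C\delta u^2Re^{43uR}.$$
Hence $\delta\ge e^{-Cu\log(2u)}\ge(\eta/2)^{C/\eta}$, which is part 2. ∎

## F Proof of Theorem 3.3(3)

### F.1 Exactly Unbiased Merge Lists

Suppose a merge list parses every infinite string by a finite complete prefix code $X$. Then $\varepsilon=0$. To *eliminate* a word $z\in X$, append the merge $(z,z)$ and then the merges $(z,w)$ for all $w\in X\setminus\{z\}$. Each run of $z$ is paired from the left, and a leftover $z$ joins the next word. This is exactly the parse by the complete prefix code
$$(X\setminus\{z\})\cup zX .$$

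Start from $X=\mathcal A$. In stage $j=1,2,\dots$, eliminate all words of length $j$. Words created in stage $j$ have length at least $2j$, so the code $X_j$ after this stage has only words longer than $j$. Through stage $n$ there are fewer than $q^{n+1}$ eliminations, and each at most doubles the vocabulary. We obtain $\varepsilon=0$ and $L>n$ with at most $q\,2^{q^{n+1}}$ tokens, as Corollary 3.4 requires.

### F.2 Long Codewords Are Rare

Each word $z$ eliminated in stage $j$ lies in $X_{j-1}$, so $(z)$ is a cycle of the list that parses by $X_{j-1}$. By (1), these words satisfy $\sum_zp^\circ(z)\le C/j$.

For the current code and $x\ge1$, let $G(s,x)=\sum_vp(v|s)x^{|v|}$. The sum runs over the proper prefixes of codewords, including the empty one, so $G(s,1)$ is the mean codeword length from context $s$. Eliminating $z$ adds $p(z|s)x^{|z|}G(s\cdot z,x)$ to $G(s,x)$.

We have $G(s\cdot z,1)\le\kappa G(s,1)$ and $p(z|s)\le\kappa p^\circ(z)$. So this step multiplies $\max_sG(s,x)/G(s,1)$ by at most $1+\kappa^2p^\circ(z)(x^{|z|}-1)$. After stage $j$,
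$$\frac{G(s,x)}{G(s,1)}\le\exp\Bigl(C\sum_{i\le j}\frac{x^i-1}i\Bigr)\le e^{Cx^j},$$
because $(x^i-1)/i$ increases with $i$.

Let $D\ge2j$ be even. A codeword $w$ longer than $D$ has at least $|w|/2$ proper prefixes of length at least $D/2$. Hence, from every context,
$$\mathbb E\bigl[|w|;\,|w|>D\bigr]\le2x^{-D/2}e^{Cx^j}\,\mathbb E|w| .$$
Choose $x^j=y:=D/(2j)$. The long-run fraction of characters that lie in $X_j$-words longer than $D$ is then at most
$$2(C/y)^y.\tag{9}$$

### F.3 Truncation

Let $n$ be a power of two, let $u$ be a large integer, and put $D=2un$. Run the stages through $n$, and omit every merge whose result is longer than $D$. At most $q^{D+1}$ tokens remain.

After each elimination, the truncated encoding is related to the full parse as follows. Each codeword of length at most $D$ is one token. Each longer codeword is split into one or more previously eliminated words, which we call *stranded*, followed by one token longer than $D-n$.

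To check this by induction, consider the elimination of $z$. Stranded words differ from $z$, and $|z|\le n\le D-n$. So the tokens equal to $z$ are exactly the codewords equal to $z$, and they are paired as in the full parse. Now let a leftover $z$ precede a codeword $w$.

- If $|zw|\le D$, they merge.
- If $|w|\le D<|zw|$, then $z$ is stranded and $|w|>D-n$.
- If $|w|>D$, the next token is stranded and is no longer a codeword. No merge applies, so $z$ is stranded too.

Every token that is not stranded ends at a codeword boundary, where $\beta=1$. A stranded token with length in $(j/2,j]$ lies inside an $X_j$-word longer than $D$. Apply (9) with $j=n2^{-i}$. The number of stranded tokens per character is at most
$$\frac4n\sum_{i\ge0}2^i\Bigl(\frac C{2^iu}\Bigr)^{2^iu}\le\frac{u^{-u/2}}D$$
for large $u$. The total number of tokens per character therefore lies between $1/D$ and $2/n$. Hence $\varepsilon\le u^{-u/2}$ and $L\ge n/2$.

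Given $V$ and $\eta$, put $L_0=\eta\log V/h$. If $L_0\le1$, the empty merge list suffices. Otherwise choose the power of two $n\in[2L_0,4L_0)$ and put $u=\lfloor(\log_qV-1)/(2n)\rfloor$. For small $\eta$ we have $u\ge c/\eta$, since $\log V>h/\eta$. The truncated list is then $(V,\eta)$-efficient and has $\varepsilon\le\eta^{c/\eta}$. ∎
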